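# Partial Identification and Cubic Delay in Common Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cripps (2024) characterized what is commonly learned from finite i.i.d. signals with pairwise full support when agents cannot identify every state. We determine how long common learning can take. Suppose that every pair of signals has probability zero or at least $\rho$ in every state. Fix two agents, a confidence level close to one, and small lower bounds on the prior and on the distance between distinct marginals. The worst-case number of periods is then of exact order $\rho^{-1}$ under full support, $\rho^{-2}$ if both agents identify the state, and $\rho^{-3}\log(1/\rho)$ if neither is assumed. The last order holds for any fixed number of agents greater than one and is attained with five states.

## 1. Introduction

Cripps, Ely, Mailath, and Samuelson (2008) (henceforth CEMS) proved that finite i.i.d. signals lead to common learning when every agent can identify the state. They allow zeros in the joint distribution of signals. Cripps (2024) allows unidentified states but excludes zeros from the pairwise distributions, and proves that the commonly identified sets of states are commonly learned. Here we ask how quickly this can be guaranteed to happen, and what it costs to drop both restrictions at once.

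Let $\rho$ be a lower bound on the positive pairwise signal probabilities. Fix two agents and a confidence level $q\in[0.95,1)$. Consider information structures in which each state has prior probability at least $1/5$ and an agent's distinct marginals are at least $1/4$ apart in total variation. As $\rho\to0$, the worst-case time until a commonly identified set is common $q$-belief, with probability at least $q$, has the following exact orders.

| Restriction | Worst-case time |
|---|---|
| Pairwise full support, as in Cripps (2024) | $\rho^{-1}$ |
| Both agents identify every state, as in CEMS | $\rho^{-2}$ |
| None | $\rho^{-3}\log(1/\rho)$ |

In all three cases the time needed for individual learning is bounded independently of $\rho$. Our main result, Proposition 1, is the lower bound in the last row. Proposition 2 matches it up to a universal constant, including its dependence on the number of agents, the confidence level and the distance between marginals.

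The delay matters for coordination. Suppose that investing costs $q$, and returns one if everybody invests and the state lies in a set $Q$. In any equilibrium, the event on which all agents invest with positive probability makes $Q$ common $q$-belief. In our cubic examples there is no such event until the stated date, so nobody invests, although everybody has long been nearly sure of $Q$.

The closest work on speed is Frick, Iijima, and Ishii (2023). For identified states, they show that the asymptotic exponential rate of common learning is the slowest agent's individual rate, whatever the correlation of the signals. Awaya and Krishna (2023) show that correlation can nevertheless reduce common belief. Both papers study the long run for given information structures. We bound the date by which common belief arrives uniformly over information structures, and we know of no earlier sharp bounds of this kind.

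Several of our tools are borrowed. The lower bounds are infection arguments in the tradition of Rubinstein (1989). The mechanism in Example 1 resembles the Rudvalis card shuffle studied by Wilson (2003). The upper bounds adapt the concave-curve method of Lovász and Simonovits (1990) and the hypercontractivity method of Ahlswede and Gács (1976).

Section 2 sets out the model and a three-state example. Section 3 shows that this example already has cubic delay, proves the sharp lower and upper bounds, and then treats the first two rows of the table. Auxiliary proofs are in the Appendix.

## 2. The Model and Definitions

We use the model of Cripps (2024). There are $L\ge2$ agents and a finite set of states $\Theta$. The common prior has smallest entry $\underline p>0$. In state $\theta$, a signal profile is drawn independently each period from a distribution $\pi^\theta$ on the finite set $X_1\times\dots\times X_L$, and agent $\ell$ sees only its $\ell$th coordinate. Write $\phi_\ell^\theta$ for her marginal and $\pi^\theta_{\ell\ell'}$ for the marginal of two agents $\ell\ne\ell'$.

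At date $t$, agent $\ell$ has a history $h_\ell$ of $t$ signals, with empirical measure $\hat\phi_\ell$. Only histories of positive probability are considered. Probabilities are denoted by $\mathbb P$, and by $\mathbb P^\theta$ when conditioned on $\theta$.

Agent $\ell$'s *identification partition* has the cells $Q_\ell(\theta):=\{\theta':\phi_\ell^{\theta'}=\phi_\ell^\theta\}$. She *identifies every state* if these are singletons. The *commonly identified* sets are the cells of $\mathcal{QI}$, the finest common coarsening of the agents' partitions. Thus $\theta\in Q\in\mathcal{QI}$ implies $Q_\ell(\theta)\subset Q$. There is *pairwise full support* if every entry of every $\pi^\theta_{\ell\ell'}$ is positive. This is Assumption 1 of Cripps (2024), and we impose it only where stated.

**Definition 1.** Let $\rho,\Delta\in(0,1]$. An information structure has *floor* $\rho$ if every entry of every $\pi^\theta_{\ell\ell'}$ is zero or at least $\rho$. It has *separation* $\Delta$ if $\|\phi_\ell^\theta-\phi_\ell^{\theta'}\|_{TV}$ is zero or at least $\Delta$ for all $\ell,\theta,\theta'$.

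All our examples have the following *standard form*. The prior is uniform on $\Theta=Q\cup\{o\}$, where $|Q|\le4$. In the states of $Q$ every agent's marginal is uniform. In state $o$ it is *tilted*: the uniform probabilities are multiplied by $1+2\Delta$ on half of her signals, called *favoured*, and by $1-2\Delta$ on the rest. Such a structure has separation $\Delta$, and $\mathcal{QI}=\{Q,\{o\}\}$.

**Example 1** (Two Confounded States). Two agents have signals in $\{1,\dots,n\}$, where $n\ge4$ is even. Let $Q=\{a,b\}$ and $\Delta=1/4$. The favoured signals are those above $n/2$.

- In state $a$, $x_1$ is uniform. If $x_1\ge3$, then $x_2=x_1$. Otherwise $x_2$ is a fresh uniform draw from $\{1,2\}$.
- In state $b$, $x_1$ is uniform and $x_2=x_1+1 \pmod n$.
- In state $o$, $x_1$ is tilted and $x_2=x_1$.

The floor is $1/(2n)$. The states $a$ and $b$ differ only in the correlation of the signals, so neither agent ever gains evidence for one against the other.

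### 2.1. Common Belief and Its Timing

Let $B_t^q(F)$ be the event that every agent assigns probability at least $q$ to $F$ at date $t$. The event $F$ is *$q$-evident* if $F\subset B_t^q(F)$. A set of states $Q$ is *common $q$-belief* on the event $C_t^q(Q):=\bigcap_{i\ge1}[B_t^q]^i(Q)$.

**Result 1** (Monderer and Samet, 1989). *$C_t^q(Q)$ is the largest $q$-evident subset of $B_t^q(Q)$.*

**Definition 2.** The *time to common learning*, $T_q(Q)$, is the least integer $T$ such that $\mathbb P^\theta(C_t^q(Q))\ge q$ for all $\theta\in Q$ and all $t\ge T$.

**Example 1** (Continued). Delete either $a$ or $b$ from the model, and call the remaining one $\theta$. Conditional on $\theta$, each agent knows how many favoured signals the other has seen, and so knows the other's posterior. Hence $\{\theta\}\cap B_t^q(\{\theta\})$ is $q$-evident, and the time to common learning is bounded independently of $n$. We show below that it is at least of order $n^3$, for $q\ge0.9$, when both states are present.

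## 3. The Time to Common Learning

### 3.1. Infection

Fix $t$, $q$ and $Q$. Let $A_\ell$ be the set of histories at which agent $\ell$ assigns probability at least $q$ to each of $Q$, $B_t^q(Q)$, $[B_t^q]^2(Q),\dots$. Then
$$C_t^q(Q)=\{h_\ell\in A_\ell\text{ for all }\ell\}.$$
The events $[B_t^q]^i(Q)$ decrease for $i\ge1$, so on $A_\ell$ she assigns probability at least $q$ to $C_t^q(Q)$. The model is invariant under permutations of the $t$ periods. We may therefore regard $A_\ell$ as a set of *count vectors* $k$, where $k_x$ is the number of times signal $x$ was seen.

**Lemma 1.** *Consider a structure in standard form, and let $q>4/5$ and $h_\ell\in A_\ell$.*

1. *The history $h_\ell$ contains fewer than $(\frac12+\Delta)t$ favoured signals.*
2. *If $\theta\in Q$ and the event $G$ satisfies $\mathbb P^\theta(G\mid h_\ell)>|Q|(1-q)/q$, then $\mathbb P^\theta(G\cap C_t^q(Q)\mid h_\ell)>0$.*

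*Proof.* (1) The log likelihood ratio of $o$ against any state in $Q$ increases with the fraction of favoured signals. At the fraction $\frac12+\Delta$ it is $t$ times a relative entropy, and so is nonnegative. At or above this fraction, the posterior on $Q$ is at most $4/5$.

(2) The states in $Q$ have equal posteriors, so $\mathbb P(\theta\mid h_\ell)\ge q/|Q|$. The complement of $C_t^q(Q)$ has probability at most $1-q$ given $h_\ell$. It therefore has probability at most $|Q|(1-q)/q$ given $h_\ell$ and $\theta$. ∎

Part (1) shows that $A_\ell$ is empty at $t=0$. Part (2) lets us select a moderately unlikely sampling error in another agent's counts while staying inside common belief. The errors we select are described in the next lemma, which is proved in the Appendix.

**Lemma 2.** *Let $S_s$ be the sum of $s\ge0$ independent fair $\pm1$ signs, and let $j\ge1$ be an integer. Then*
$$\mathbb P\big(S_s\ge\sqrt s/4\big)\ge\tfrac14,\qquad \mathbb P\Big(S_s\ge\sqrt{s\min\{s,j\}/32}\Big)\ge4^{-j}.$$

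**Example 1** (Continued). We claim that
$$C_t^q(Q)=\emptyset\qquad\text{for all }q\ge0.9\text{ and all }t\le n^3/768.\tag{1}$$
The idea is that state $a$ moves a few observations from one signal to the next, while state $b$ changes the place where this happens. Along the hierarchy of beliefs, these small moves carry every observation to the favoured signals.

Suppose that $C_t^q(Q)$ is nonempty. The threshold in Lemma 1(2) is at most $2/9<1/4$. For a count vector $k$, put $k^{[i]}:=(k_i,\dots,k_n,k_1,\dots,k_{i-1})$, and let $A^i:=\{k:k^{[i]}\in A_1\}$. Applying Lemma 1(2) in state $b$ to each agent gives $A^{i+1}=\{k:k^{[i]}\in A_2\}$ for $1\le i<n$.

Let $\mu(s):=\lfloor s/2-\sqrt s/8\rfloor$. Now apply Lemma 1(2) in state $a$, together with Lemma 2. If $k$ lies in one of $A^i$ and $A^{i+1}$, then the other contains a vector $k'$ that agrees with $k$ outside $\{i,i+1\}$ and has
$$k_i'\le\mu(k_i+k_{i+1}).$$
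Call this a *move at $i$*. A *sweep* consists of moves at $1,\dots,n-1$ and then at $n-1,\dots,1$. It leads from $A^1=A_1$ back to $A_1$, so it can be repeated indefinitely.

Write $K_i:=k_1+\dots+k_i$, with $K_0=0$. A move at $i$ changes only $K_i$, and leaves it no larger than $\Psi(K_{i-1},K_{i+1})$, where
$$\Psi(v,w):=v+\mu(w-v)\in[v,w].$$
As $\mu(s+1)-\mu(s)\in\{0,1\}$, the function $\Psi$ is nondecreasing in both arguments.

Start a comparison vector at $\bar K_0=0$ and $\bar K_1=\dots=\bar K_n=t$. At each move at $i$, reset $\bar K_i$ to $\Psi(\bar K_{i-1},\bar K_{i+1})$. By monotonicity, every move preserves the inequalities
$$K_i\le\bar K_i,\qquad \bar K_i\ge\Psi(\bar K_{i-1},\bar K_{i+1}),\qquad 1\le i<n.$$
So the integer vector $\bar K$ never increases, and after finitely many sweeps it is constant. Its increments then satisfy $\bar k_i=\mu(\bar k_i+\bar k_{i+1})$, which gives
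$$\bar k_{i+1}-\bar k_i\ge\tfrac14\sqrt{\bar k_i+\bar k_{i+1}}\ge\frac{\sqrt{\bar k_i}+\sqrt{\bar k_{i+1}}}{\sqrt{32}}.$$
Thus $\bar k$ is nondecreasing, and once it is positive its square root rises by at least $1/\sqrt{32}$ at each step. If $\bar k_{n/2}>0$, then $t\ge\sum_{j=1}^{n/2}j^2/32>n^3/768$, which is false. Hence $K_{n/2}=\bar K_{n/2}=0$. So $A_1$ contains a history of favoured signals only. This contradicts Lemma 1(1) and proves (1).

The delay does not depend on exact zeros. Mix each $\pi^\theta$ with the product of its marginals, giving the product weight $n^{-3}$. The events used above still have probability at least $\frac14(1-t/n^3)>\frac29$. So (1) also holds for this full-support structure, whose floor is much smaller.

### 3.2. The Lower Bound

Two further confounded states add a logarithmic factor. They allow the infection to resample many pairs of signals at once, keep any pair with an unusually large error, and try again with the others. Let
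$$W:=\frac{L}{\rho(1-q)}.$$

**Proposition 1.** *There is a universal constant $c>0$ with the following property. For all $L\ge2$, $\rho\le10^{-3}$ and $\Delta\le1/4$, there is a structure with $L$ agents, five equally likely states, floor $\rho$ and separation $\Delta$, and a set $Q\in\mathcal{QI}$, such that for every $q\in[0.9,1)$*
$$C_t^q(Q)=\emptyset\qquad\text{for all }\ t\le\frac{c\log W}{\rho^3\Delta^2}.$$

*Proof.* Let $m:=\lfloor1/(32\rho)\rfloor$ and $n:=16m$. Then $m\ge31$ and $m\ge1/(64\rho)$. Each agent has the signals $1,\dots,n$, and those above $n/2$ are favoured. The structure is in standard form with $Q=\{\theta_1,\dots,\theta_4\}$.

- In state $\theta_i$, for $i\le3$, $x_1$ is uniform and every other agent sees $\sigma_i(x_1)$. Here $\sigma_1$ is the identity, $\sigma_2$ exchanges $1$ and $2$, and $\sigma_3(x)=x+1\pmod n$.
- In state $\theta_4$, $x_1$ is uniform. If it lies in one of the pairs $\{1,2\},\dots,\{2m-1,2m\}$, every other agent sees an independent uniform draw from that pair. Otherwise they all see $x_1$.
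- In state $o$, all agents see the same tilted signal.

Every positive pairwise probability is at least $1/(2n)\ge\rho$.

Suppose that $C_t^q(Q)$ is nonempty, so that $u:=t/n>0$. Put $\alpha:=5(1-q)\le1/2$, which exceeds the threshold in Lemma 1(2).

*(1) The agents share one symmetric set of count vectors.* Lemma 1(2) in state $\theta_1$ shows that all the $A_\ell$ equal one set $A$. In states $\theta_2$ and $\theta_3$ it shows that $A$ is closed under $\sigma_2$ and $\sigma_3$. These generate the symmetric group, so $A$ is closed under every relabelling of the signals.

*(2) An extreme vector has small gaps.* Choose $k\in A$ to maximize $\sum_i ik_i$. By step (1), $k_1\le\dots\le k_n$. Lemma 1(1) gives
$$\tfrac n2\,k_{n/2}>(\tfrac12-\Delta)t,\qquad \tfrac n4\,(k_{n/2}+k_{3n/4})<(\tfrac12+\Delta)t.$$
Therefore $k_{n/2}>(1-2\Delta)u\ge u/2$ and $k_{3n/4}-k_{n/2}<8\Delta u$.

Divide the signals $n/2+1,\dots,3n/4$ into $2m$ adjacent pairs. The *gap* of a pair is the absolute difference of its two counts. In $k$, each of these pairs has total count greater than $u$, and their gaps sum to less than $8\Delta u$.

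*(3) Many gaps can be made large.* Set
$$j:=\Big\lfloor\log_4\frac{m(L-1)}{2\alpha}\Big\rfloor\ge2,\qquad D:=\sqrt{u\min\{u,j\}/32}.$$
Call a pair *wide* if its gap is at least $D$. Consider the vectors in $A$ that agree with $k$ outside the $2m$ pairs and have the same total as $k$ in each pair. Let $k'$ be one with the most wide pairs. We claim that it has more than $m$.

If not, choose $m$ pairs that are not wide, and relabel the signals so that these become $\{1,2\},\dots,\{2m-1,2m\}$. Give agent 1 a history with the relabelled counts, which lie in $A$. Conditional on this history and on $\theta_4$, every other agent has the same total as agent 1 in each of these $m$ pairs, and the same counts elsewhere.

The other agents' differences of counts within the $m$ pairs are $m(L-1)$ independent sums of fair signs, each with more than $u$ terms. By Lemma 2, the probability that at least one of them reaches $D$ is at least
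$$1-\exp\big(-m(L-1)4^{-j}\big)\ge1-e^{-2\alpha}>\alpha.$$
By Lemma 1(2), this happens at some outcome where all agents' counts lie in $A$. Take the counts of an agent with such a difference and undo the relabelling. The wide pairs of $k'$ are untouched and there is at least one more. This contradicts the choice of $k'$.

*(4) Comparison.* Within each of the $2m$ pairs of $k'$, put the larger count second. The resulting vector is in $A$. For vectors ordered in this way, with the given pair totals and outside counts, $\sum_i ik_i$ equals a constant plus half the sum of the gaps. So the maximality of $k$ implies $mD<8\Delta u$. Squaring gives
$$m^2\min\{u,j\}<2048\Delta^2u\le128u.$$
As $m^2>128$, the minimum is $j$. It follows that
$$t=16mu>\frac{m^3j}{128\Delta^2}.$$
Finally, $m(L-1)/(2\alpha)\ge W/1280$. Hence $\log_4W\le j+7\le5j$, and $j\ge(\log W)/7$. Since $m\ge1/(64\rho)$, the proposition holds with $c=2^{-28}$. ∎

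### 3.3. A Matching Upper Bound

Cripps (2024) builds evident events from total variation balls, which contract strictly under full support. Without full support they need not contract at all. Following the idea of Lovász and Simonovits (1990), we bound the excess frequency of each set of signals by a strictly concave function of its probability.

Let $\varepsilon:=\Delta/2$, and let $N(\phi)$ be the set of distributions $\nu$ such that
$$\nu(U)\le\phi(U)+\varepsilon\,\phi(U)(1-\phi(U))\qquad\text{for every set of signals }U.$$
The definition gives, for $\nu\in N(\phi)$,
$$\|\nu-\phi\|_{TV}\le\varepsilon/4,\qquad|\nu(x)-\phi(x)|\le\varepsilon\phi(x)\ \text{ for all }x.\tag{2}$$
(For the second bound, use singletons and their complements.) The next lemma shows that these neighbourhoods leave room for sampling error wherever it can occur. Distributions are treated as row vectors.

**Lemma 3.** *Suppose the positive entries of $\phi$ are at least $\rho$. Let $M$ and $\hat M$ be stochastic matrices, with rows indexed by the support of $\phi$, such that $|\hat M(x,y)-M(x,y)|\le\frac{\varepsilon\rho}{3}M(x,y)$ for all $x,y$. If $\nu\in N(\phi)$, then $\nu\hat M\in N(\phi M)$.*

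*Proof.* Fix $U$. Put $f_x:=M(x,U)$, $\psi:=(\phi M)(U)$ and $v:=\sum_x\phi(x)f_x(1-f_x)$. The function $s(z):=\phi(\{x:f_x>z\})$ satisfies $\int_0^1s=\psi$ and
$$\int_0^1s^2-\psi^2=\sum_{x,x'}\phi(x)\phi(x')\big(\min\{f_x,f_{x'}\}-f_xf_{x'}\big)\ge\rho v.$$
(All terms are nonnegative, and we keep those with $x=x'$.) Therefore
$$(\nu M)(U)=\int_0^1\nu(\{x:f_x>z\})\,dz\le\int_0^1\big(s+\varepsilon s(1-s)\big)\le\psi+\varepsilon\psi(1-\psi)-\varepsilon\rho v.$$
Summing the hypothesis over $U$, and separately over its complement, gives
$$|\hat M(x,U)-f_x|\le\tfrac{\varepsilon\rho}3\min\{f_x,1-f_x\}\le\tfrac{2\varepsilon\rho}3f_x(1-f_x).$$
By (2), $\nu\le\frac32\phi$. Hence $(\nu\hat M)(U)\le(\nu M)(U)+\varepsilon\rho v$, and the lemma follows. ∎

**Proposition 2.** *In every structure with floor $\rho$ and separation $\Delta$, for all $Q\in\mathcal{QI}$ and $q\in(0,1)$,*
$$T_q(Q)\le\left\lceil\frac{216\log(4W)}{\rho^3\Delta^2}+\frac1{\Delta^2}\log\frac2{\underline p(1-q)}\right\rceil.$$

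When $\underline p=1/5$ the first term is the larger. Proposition 1 is thus sharp, up to a universal constant, throughout its range of $\rho$, $\Delta$, $L$ and $q$.

*Proof.* Let $t$ be at least the stated bound, and put $\delta:=(1-q)/2$. Let $F$ be the event that the state $\theta$ lies in $Q$ and $\hat\phi_\ell\in N(\phi_\ell^\theta)$ for all $\ell$. By Result 1, it is enough to check the three properties below. We use the Chernoff bound: a binomial variable with mean $\lambda$ differs from $\lambda$ by more than $\eta\lambda$ with probability at most $2e^{-\eta^2\lambda/3}$, for $0<\eta\le1$.

*(1) $F\subset B_t^q(Q)$.* Let $\theta\in Q$, $\hat\phi_\ell\in N(\phi_\ell^\theta)$ and $\theta'\notin Q_\ell(\theta)$. Write $H$ for relative entropy. Pinsker's inequality, the bound $H(\nu\|\phi)\le\sum_x(\nu(x)-\phi(x))^2/\phi(x)$ and (2) give
$$H(\hat\phi_\ell\|\phi_\ell^{\theta'})-H(\hat\phi_\ell\|\phi_\ell^\theta)\ge2(\Delta-\varepsilon/4)^2-\varepsilon^2\ge\Delta^2.$$
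So the likelihood ratio of $\theta'$ against $\theta$ is at most $e^{-t\Delta^2}$, and
$$\mathbb P(Q\mid h_\ell)\ge\mathbb P(Q_\ell(\theta)\mid h_\ell)\ge1-e^{-t\Delta^2}/\underline p\ge1-\delta.\tag{3}$$

*(2) $\mathbb P^\theta(F)\ge q$ for $\theta\in Q$.* Write $\phi=\phi_\ell^\theta$, and suppose $|\hat\phi_\ell(x)-\phi(x)|\le\frac\varepsilon2\phi(x)$ for all $x$. Then $\hat\phi_\ell(U)-\phi(U)\le\frac\varepsilon2\min\{\phi(U),1-\phi(U)\}$ for all $U$, so $\hat\phi_\ell\in N(\phi)$. Each agent has at most $1/\rho$ possible signals in state $\theta$. Thus
$$1-\mathbb P^\theta(F)\le\frac{2L}\rho e^{-t\rho\Delta^2/48}\le\delta.$$

*(3) $F$ is $q$-evident.* Take a point of $F$ with state $\theta$, an agent $\ell$, and any $\theta'\in Q_\ell(\theta)$. Then $\hat\phi_\ell\in N(\phi_\ell^{\theta'})$. For $\ell'\ne\ell$, let $M(x,y):=\pi^{\theta'}_{\ell\ell'}(x,y)/\phi_\ell^{\theta'}(x)$. Among the periods in which $\ell$ saw $x$, let $\hat M(x,y)$ be the fraction in which $\ell'$ saw $y$. Then $\phi_\ell^{\theta'}M=\phi_{\ell'}^{\theta'}$ and $\hat\phi_\ell\hat M=\hat\phi_{\ell'}$.

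Given $\theta'$ and $h_\ell$, the number of periods with signals $(x,y)$ is binomial. If $M(x,y)=0$ it is zero, and otherwise its mean is at least $t\rho/2$ by (2). There are at most $1/\rho$ pairs of the second kind. So the hypothesis of Lemma 3 holds for all $\ell'\ne\ell$, except with probability at most
$$\frac{2L}\rho e^{-t\rho^3\Delta^2/216}\le\delta.$$
Thus $\mathbb P^{\theta'}(F\mid h_\ell)\ge1-\delta$ for every $\theta'\in Q_\ell(\theta)$. With (3), this gives $\mathbb P(F\mid h_\ell)\ge(1-\delta)^2\ge q$. ∎

### 3.4. Full Support and Full Identification

It remains to show that either of the earlier restrictions lowers the exponent. Put $\kappa:=\underline p(1-q)/(2L)\le1/4$.

**Proposition 3.** *Consider structures with floor $\rho$ and separation $\Delta$. Let $Q\in\mathcal{QI}$ and $q\in(0,1)$.*

1. *Under pairwise full support, $T_q(Q)\le\lceil192\,\rho^{-1}\Delta^{-2}\log(1/\kappa)\rceil$.*
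2. *If $L=2$ and both agents identify every state, then $T_q(Q)\le\lceil96\,\rho^{-2}\Delta^{-2}\log(1/\kappa)\rceil$.*
3. *Let $\rho\le10^{-3}$, $\Delta=1/4$ and $q\ge0.95$. With two agents and two equally likely states, there is an instance of case (1) with $T_q(Q)>1/(2\rho)$, and an instance of case (2) with $T_q(Q)>1/(256\rho^2)$.*

The *support graph* of a distribution of signal pairs is the bipartite graph whose edges are the pairs of positive probability. For connected support graphs, inequalities of the following type are due to Ahlswede and Gács (1976). We need an explicit exponent, which is derived in the Appendix.

**Lemma 4.** *Let two agents' histories $h,h'$ be formed from independent, not necessarily identically distributed, signal pairs whose positive probabilities are at least $\rho$. Suppose that in each period's support graph any two possible signals of the same agent are joined by a path of at most $R$ edges, where $R\ge1$. Then, with $\gamma:=\rho/(4R)$, all sets of histories $Y,Z$ satisfy*
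$$\mathbb P(h\in Y,\,h'\in Z)\le\big(\mathbb P(h\in Y)\,\mathbb P(h'\in Z)\big)^{(1+\gamma)/2}.$$

*Proof of Proposition 3.* Part (3) is proved in the Appendix. Take $R=2$ for part (1) and $R=1/\rho$ for part (2). In either case we consider dates $t\ge24\gamma^{-1}\Delta^{-2}\log(1/\kappa)$. Put $\delta:=(1-q)/2$ and $\beta:=\kappa^{5/\gamma}$. We delete doubtful histories iteratively and show that few are ever deleted.

For $\theta\in Q$, let $Z^\theta_{\ell,0}$ be the set of histories with $\mathbb P(Q_\ell(\theta)\mid h_\ell)<1-\delta$. At such a history, some $\theta'\notin Q_\ell(\theta)$ has likelihood ratio above $\kappa$ against $\theta$. Apply Markov's inequality to the square root of this ratio, using the standard bound $\sum_x\sqrt{\phi_\ell^\theta(x)\phi_\ell^{\theta'}(x)}\le\sqrt{1-\Delta^2}$. This gives
$$\mathbb P^\theta(Z^\theta_{\ell,0})\le\kappa^{-2}e^{-t\Delta^2/2}\le\beta^2.\tag{4}$$
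(The first inequality holds in every structure and at every date. It bounds the time for individual learning independently of $\rho$.)

Define recursively
$$Z^\theta_{\ell,i+1}:=Z^\theta_{\ell,0}\cup\bigcup_{\theta'\in Q_\ell(\theta)}\ \bigcup_{\ell'\ne\ell}\Big\{h_\ell:\mathbb P^{\theta'}\big(Z^{\theta'}_{\ell',i}\mid h_\ell\big)>\delta/L\Big\}.\tag{5}$$
These sets increase with $i$ and stabilize at sets $Z_\ell^\theta$, which depend on $\theta$ only through $Q_\ell(\theta)$. Let $F$ be the event that $\theta\in Q$ and $h_\ell\notin Z_\ell^\theta$ for all $\ell$. On $F$, agent $\ell$ assigns probability at least $1-\delta$ to $Q_\ell(\theta)$. Conditional on each state in that cell, she assigns probability at least $1-\delta$ to $F$. So $F$ is a $q$-evident subset of $B_t^q(Q)$, and it remains to bound its probability.

*Part (1).* We show by induction that $\mathbb P^\theta(Z^\theta_{\ell,i})\le2\beta$ for all $\theta\in Q$ and all $\ell$. This holds for $i=0$ by (4). Let $Y$ be one of the sets in braces in (5), and put $y:=\mathbb P^{\theta'}(Y)=\mathbb P^\theta(Y)$. Lemma 4 and the induction hypothesis give $(\delta/L)y\le(2\beta y)^{(1+\gamma)/2}$. Hence
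$$y\le y^{1-\gamma}\le(L/\delta)^2(2\beta)^{1+\gamma}.$$
There are at most $L/\underline p$ such sets, so
$$\mathbb P^\theta(Z^\theta_{\ell,i+1})\le\beta+\kappa^{-3}(2\beta)^{1+\gamma}\le\beta+4\kappa^2\beta\le2\beta.$$
Therefore $\mathbb P^\theta(F)\ge1-2L\beta\ge q$.

*Part (2).* Now $Q=\{\theta\}$. Let $\zeta$ record, for each period, the connected component of the support graph of $\pi^\theta$ in which the signal pair falls. In state $\theta$, $\zeta$ is a function of either agent's history, so conditioning on it does not change the conditional probabilities in (5). Given $\zeta$, the periods are independent, and each has a connected support graph with at most $1/\rho$ edges, all of probability at least $\rho$. Lemma 4 thus applies to $\mathbb P^\theta(\cdot\mid\zeta)$.

By (4) and Markov's inequality, $\mathbb P^\theta(Z^\theta_{\ell,0}\mid\zeta)\le\beta$ for both agents, except on a set of $\zeta$ of probability at most $2\beta$. For every other $\zeta$, the induction of part (1) gives $\mathbb P^\theta(Z_\ell^\theta\mid\zeta)\le2\beta$. Hence $\mathbb P^\theta(F)\ge1-6\beta\ge q$. ∎

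The last step shows where identification matters. Two agents who know the state also know which part of their signals is public, and can condition on it. In Example 1 the public part depends on whether the state is $a$ or $b$, which they never learn.

## 4. Conclusion

We have found the exact worst-case order of the time to common learning in terms of the smallest positive pairwise signal probability. For two agents, allowing unidentified states raises it from $\rho^{-2}$ to $\rho^{-3}\log(1/\rho)$, and a single pair of confounded states already produces the cubic power. Pairwise full support reduces it to $\rho^{-1}$. Our lower bounds require $q$ to be close to one, and the constants have not been optimized. We have not determined the order for a fixed number $L\ge3$ of agents who all identify every state.

## Appendix

### Proof of Lemma 2

Both claims are trivial for $s=0$. For $1\le s\le16$, the first follows from symmetry and $\mathbb P(S_s=0)\le1/2$. For $s>16$, the interval $(-\sqrt s/4,\sqrt s/4)$ contains at most $\sqrt s/4+1$ possible values of $S_s$. Each has probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le1/\sqrt s$. So the interval has probability below $1/2$, and symmetry again gives the claim.

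For the second claim, let $i:=\min\{s,j\}$ and divide the signs into $i$ blocks, each of size at least $\lfloor s/i\rfloor\ge s/(2i)$. With probability at least $4^{-i}\ge4^{-j}$, every block sums to at least $\frac14\sqrt{s/(2i)}$. In that case $S_s\ge\sqrt{si/32}$. ∎

### Proof of Lemma 4

Let $r:=2/(1+\gamma)$. We first show that, for one signal pair $(x,y)$ and nonnegative functions $f$ and $g$,
$$E[f(x)g(y)]\le\|f\|_r\|g\|_r,\tag{6}$$
where the norms are taken under the marginals. We may assume $\|f\|_2=\|g\|_2=1$. Put $\mathcal E:=E[(f(x)-g(y))^2]$, so that $E[f(x)g(y)]=1-\mathcal E/2$.

Let $w:=\max f-\min f$, taken over signals of positive probability. Apply the Cauchy–Schwarz inequality along a shortest path from a maximizer to a minimizer. This gives $w^2\le R\mathcal E/\rho=\mathcal E/(4\gamma)$.

Since $\min f\le1$, the values of $f^2$ lie in an interval of length at most $w(2+w)$. Therefore
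$$E[f^4]=1+\operatorname{Var}(f^2)\le1+\tfrac14w^2(2+w)^2\le1+2w^2+\tfrac12w^4\le e^{2w^2}.$$
Hölder's inequality gives $\|f\|_2^{1+2\gamma}\le\|f\|_r\|f\|_4^{2\gamma}$. Hence $\|f\|_r\ge e^{-\gamma w^2}\ge e^{-\mathcal E/4}$. The same bound holds for $g$, so $\|f\|_r\|g\|_r\ge e^{-\mathcal E/2}\ge1-\mathcal E/2$. This is (6).

The inequality extends to functions of $t$-period histories by induction. Condition on the first $t-1$ pairs and apply (6) to the last. Then apply the induction hypothesis to the two resulting one-period $r$-norms, each of which is a function of one agent's first $t-1$ signals. Taking $f$ and $g$ to be the indicators of $Y$ and $Z$ proves the lemma. ∎

### Proof of Proposition 3(3)

Both structures are in standard form with $Q=\{a\}$ and $\Delta=1/4$. The threshold in Lemma 1(2) is at most $1/19$.

*Full support.* Signals are $0$ or $1$, and $1$ is favoured. In state $a$, $x_1$ is uniform and $x_2$ differs from it with probability $2\rho$. In state $o$, the two signals are independent and tilted. Every signal pair has probability at least $\rho$.

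Let $t:=\lfloor1/(2\rho)\rfloor$, and suppose that $C_t^q(Q)$ is nonempty. Take a history in $A_1\cup A_2$ with the most ones. By Lemma 1(1), it has more than $t/4$ zeros. Given this history and state $a$, the probability that the other agent's history is obtained from it by changing exactly one zero is at least
$$\frac t4\,2\rho\,(1-2\rho)^{t-1}\ge\frac{1-2\rho}{4e}>\frac1{19}.$$
Lemma 1(2) then gives a history in $A_1\cup A_2$ with more ones, a contradiction. So $T_q(Q)\ge t+1>1/(2\rho)$.

*Identified states.* Let $n$ be the largest multiple of four not exceeding $1/(2\rho)$, so that $n\ge1/(4\rho)$. Represent residues modulo $2n$ by the integers in $(-n,n]$. Agent 1 sees even residues and agent 2 sees odd ones. Those in $[-n/2,n/2)$ are favoured. In state $a$, $x_1$ is uniform and $x_2=x_1\pm1$ with equal probabilities. In state $o$, $x_1$ is tilted and $x_2=x_1+1$. Every positive probability is at least $1/(2n)\ge\rho$.

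Let $t:=n^2/16$, and suppose that $C_t^q(Q)$ is nonempty. Take a history $(z_1,\dots,z_t)$ in $A_1\cup A_2$ that minimizes $V:=\sum_sz_s^2$. By Lemma 1(1), more than $t/4$ of its signals have $|z_s|\ge n/2$. Hence $V>tn^2/16=t^2$.

Given this history and state $a$, the other agent's sum of squares is at most
$$\sum_s(|z_s|+\xi_s)^2=V+t+2J,\qquad J:=\sum_s\xi_s|z_s|,$$
where the $\xi_s$ are independent fair signs. We have $E[J^2]=V$ and $E[J^4]\le3V^2$. The Paley–Zygmund inequality gives
$$\mathbb P(J^2>V/4)\ge(3/4)^2\,V^2/E[J^4]\ge3/16.$$
By symmetry, $2J<-\sqrt V<-t$ with probability at least $3/32>1/19$. Lemma 1(2) then gives a history in $A_1\cup A_2$ with a smaller sum of squares, a contradiction. So $T_q(Q)>n^2/16\ge1/(256\rho^2)$. ∎
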